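\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\cone}{\mathbf{C}}
\newcommand{\Proj}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\meas}{\mathcal{M}_+(\Omega)}
\newcommand{\cMM}{c_{\mathrm{MM}}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Monge structure, uniqueness and sharp stability\\ of Hellinger--Kantorovich barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
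\maketitle

\begin{abstract}
We study the Hellinger--Kantorovich barycenter of $N$ non-negative measures on a compact, convex subset of $\R^d$. We show that barycenters correspond one-to-one to optimal multi-marginal plans, up to rescaling, and that these plans have Monge form over every input that does not charge hypersurfaces. This answers a question of Friesecke, Matthes and Schmitzer, and it corrects and extends their uniqueness theorem. We then make uniqueness quantitative. For inputs with bounded densities the barycenter is H\"older continuous with exponent $1/4$, without lower bounds or conditions on the supports. For $L^p$ densities the exponent is $(p-1)/(4p-2)$. For $N\geq3$ these exponents are optimal on every domain of diameter greater than $\pi/2$. This holds even on the line, where the Wasserstein barycenter is Lipschitz continuous. The cause is a cascade at the cut locus in which each small mass displaces a much larger one.
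\end{abstract}

\section{Introduction}
\subsection{Overview}

\paragraph{Wasserstein barycenter.}
Agueh and Carlier \cite{AC} defined the barycenter of probability measures as a minimizer of the weighted sum of squared Wasserstein distances to them. If one input is absolutely continuous, the barycenter is unique and the equivalent multi-marginal problem is solved by a map. The dependence on the inputs is Lipschitz on the line \cite[Section 1.2.2]{CDM1}. In higher dimensions Carlier, Delalande and M\'erigot \cite{CDM1} proved a H\"older estimate with exponent $1/6$, under two-sided density bounds and geometric conditions on the support of some of the inputs.

\paragraph{Hellinger--Kantorovich barycenter.}
The Hellinger--Kantorovich distance $\HK$ \cite{CPSV,KMV,LMS1} combines transport with creation and destruction of mass. No mass travels further than $\pi/2$. A barycenter of $\mu_1,\ldots,\mu_N$ with weights $\lambda_1,\ldots,\lambda_N$ is a solution of
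\begin{equation}\label{eq:bary}
\min\Big\{\sum_{i=1}^N\lambda_i\,\HK(\mu_i,\sigma)^2\ \Big|\ \sigma\in\meas\Big\}.
\end{equation}
Friesecke, Matthes and Schmitzer \cite{FMS} and, independently, Chung and Phung \cite{CP} studied existence, uniqueness and an equivalent multi-marginal problem. Later work treats Dirac inputs, including qualitative stability \cite{BMS}, and a constrained variant \cite{Buze}. The conclusion of \cite{FMS} asks whether the optimal multi-marginal plans are of Monge type. We know of no answer in the literature, and of no quantitative stability estimate for \eqref{eq:bary}.

\paragraph{Outline and contribution.}
Section \ref{sec:reminder} recalls the results that we use. In Section \ref{sec:monge} we show that, for arbitrary inputs, each barycenter determines its multi-marginal plan. The plan is given by a map over each input that does not charge hypersurfaces, and such an input determines the barycenter within distance $\pi/2$ of its support (Theorem \ref{thm:monge}). We also show that the multi-marginal cost is convex in the masses exactly when the points have mutual distances at most $\pi/2$ (Proposition \ref{prop:convex}).

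Section \ref{sec:stab} contains the stability theorem (Theorem \ref{thm:stab}). In its simplest case the $\mu_i$ have bounded densities and barycenter $\nu$. Then every barycenter $\nu'$ of arbitrary nearby measures $\mu_i'$ satisfies
\begin{equation}\label{eq:intro}
\HK(\nu,\nu')\leq C\Big(\sum_{i=1}^N\lambda_i\,\HK(\mu_i,\mu_i')\Big)^{1/4},
\end{equation}
where $C$ depends only on $\Omega$, $N$ and the density bound. The theorem also covers $L^p$ densities, fractal measures, families in which only some inputs are regular, and perturbations of the weights.

In Section \ref{sec:sharp} we prove that the exponent is optimal whenever $N\geq3$ and $\diam\Omega>\pi/2$ (Theorem \ref{thm:sharp}). For every $n$ we construct three bounded densities on an interval such that adding a mass of order $h^{4-3^{-n}}$ to one of them moves a mass of order $h$ in the barycenter over a distance of order one.

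\paragraph{Relation to \cite{FMS} and other work.}
Section 4.1 of the arXiv version of \cite{FMS} states that one absolutely continuous input implies uniqueness. For $N\geq3$ a further hypothesis is needed, see Example \ref{ex:nonunique}. We do not use that statement.

Several of our tools come from earlier work. Dual solutions were obtained in other forms in \cite{CP,BMS}. Differentiating the potentials on their contact set is an idea of \cite{AC}, and the description of $\HK$ transport by a potential and its gradient goes back to \cite{LMS1,LMS2}. For balanced quadratic transport with two marginals, the exponent $1/4$ for maps from a bounded density is due to M\'erigot (see the account in \cite{HZ}). Bounds on maps and plans in terms of the duality gap are developed in \cite{Ford,Ruan,WW}. Step 2 of Proposition \ref{prop:local} adapts that approach to the cone, with a variant of an estimate from \cite{CDM2}. This is not enough for \eqref{eq:intro}, because without lower bounds the $\HK$ potentials can be unbounded and arbitrarily steep. The new ingredients are a localization by the potentials themselves, an estimate for the layer near the cut locus, and the cascade of Section \ref{sec:sharp}.

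\subsection{Notation and preliminaries}
\begin{itemize}
\item $\Omega\subset\R^d$ is compact and convex with non-empty interior. $\meas$ is the set of finite non-negative Borel measures on $\Omega$, and $\|\sigma\|$ is the total mass. The weights $\lambda_i$ are positive and sum to one.
\item $\Cos(s):=\cos(\min\{|s|,\pi/2\})$ for $s\in\R$. The function $z\mapsto\Cos^2|z|$ on $\R^d$ is $1$-Lipschitz and its gradient is $2$-Lipschitz.
\item $K(z):=\cos(\min\{|z|,\pi\})$ for $z\in\R^d$. Both $K$ and $\nabla K$ are $1$-Lipschitz. One has $K(z)\leq\Cos|z|$, with equality for $|z|\leq\pi/2$.
\item A measure is \emph{regular} if it vanishes on every hypersurface that is the graph of a difference of convex functions in some orthonormal coordinates (for $d=1$: on every point). The set where a convex function on $\R^d$ is not differentiable is covered by countably many such hypersurfaces \cite{Zaj}.
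\item For $\beta\in(0,1]$, a measure $\rho\in\meas$ is \emph{$(\beta,M)$-regular} if at least one of the following holds:
\begin{enumerate}[({R}1)]
\item $\rho(B(x,t))\leq Mt^{d-1+\beta}$ for all $x\in\R^d$ and $t>0$;
\item $\rho$ has a density with $L^p$ norm at most $M$, where $1/p=1-\beta$.
\end{enumerate}
Such measures are regular. The case $\beta=1$ is that of bounded densities.
\end{itemize}

The next lemma is a variant of \cite[Corollary 2.2]{CDM2}, and is likewise proved through the Laplacian.

\begin{lemma}\label{lem:convex}
Let $f:\R^d\to\R$ be convex and $L$-Lipschitz on $\Omega+B(0,1)$, and let $t\in(0,1/4]$. At points of differentiability set
\[
\omega_t(x):=\max_{|z-x|\leq t}\big[f(z)-f(x)-\nabla f(x)\cdot(z-x)\big].
\]
If $\rho$ satisfies (R1), then $\int\omega_t\diff\rho\leq C(\Omega)\,LM\,t^{1+\beta}$.
\end{lemma}
\begin{proof}
Denote the bracket by $F(z)$. It is convex and $0\leq F(z)\leq\nabla F(z)\cdot(z-x)$ almost everywhere. Jensen's inequality on $B(z,t)$ and integration by parts give
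\[
\omega_t(x)\leq \frac{C}{t^{d}}\int_{B(x,2t)}\nabla F(z)\cdot(z-x)\diff z
=\frac{C}{2t^{d}}\int(4t^2-|z-x|^2)_+\diff\Delta f(z)
\leq 2Ct^{2-d}\Delta f(B(x,2t)).
\]
Integrate in $x$ and use Fubini's theorem and (R1). The non-negative measure $\Delta f$ has mass at most $C(\Omega)L$ on $\Omega+B(0,1/2)$, as one sees by testing with a cut-off function.
\end{proof}

\section{Reminder: Hellinger--Kantorovich distance and barycenter}\label{sec:reminder}
\subsection{Cone formulation}
Let $\cone$ be $\R^d\times[0,\infty)$ with all points $(x,0)$ identified to a tip $o$, and let $\cone_\Omega$ be the part over $\Omega$. We write $p=(x,r)$, $q=(y,s)$ and $a\,p=(x,ar)$ for $a\geq0$. The point $(x,r)$ represents the mass $m=r^2$ at $x$. Set
\[
\langle p,q\rangle:=rs\Cos|x-y|,\qquad D(p,q)^2:=r^2+s^2-2\langle p,q\rangle=(r-s)^2+2rs\,(1-\Cos|x-y|).
\]
For a measure $\alpha$ on $\cone$ let $\Proj\alpha:=x_\#(r^2\alpha)$. A \emph{plan} between $k$ measures in $\meas$ is a finite measure on $\cone_\Omega^k$ whose marginals are mapped to these measures by $\Proj$. By \cite{LMS1}, see also \cite[Section 3.2]{FMS}, $D$ and $\HK$ are metrics and
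\begin{equation}\label{eq:HK}
\HK(\rho,\sigma)^2=\min_\alpha\int D^2\diff\alpha=\|\rho\|+\|\sigma\|-2\mathcal A(\rho,\sigma),\qquad \mathcal A(\rho,\sigma):=\max_\alpha\int\langle p,q\rangle\diff\alpha,
\end{equation}
where $\alpha$ runs over the plans between $\rho$ and $\sigma$. Since plans can be added, $\HK^2$ is jointly subadditive. Also $\HK(\rho,0)^2=\|\rho\|$ and $\mathcal A(\rho,\sigma)^2\leq\|\rho\|\|\sigma\|$.

For $q=(y,s)$ with $|x-y|\leq\pi/2$ we use the coordinates
\[
L_xq:=s\,\big(K(x-y),\nabla K(x-y)\big)\in[0,\infty)\times\R^d .
\]
For a function $\theta:\Omega\to[0,1]$ we write $\theta q:=(y,\theta(y)s)$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[(i)]
\item $L_x$ is a bijection onto $[0,\infty)\times\R^d$ with $|L_xq|=s$. One has $L_xq\cdot L_xq'\geq ss'\cos|y-y'|$ and $D(q,q')\leq\frac{\pi^2}{4}|L_xq-L_xq'|$.
\item If $\theta$ is Lipschitz, then $D(\theta q,\theta q')\leq C(\Omega,\mathrm{Lip}\,\theta)\,D(q,q')$ on $\cone_\Omega$.
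\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(i):} The map $y\mapsto L_x(y,1)$ is the exponential map of the unit sphere at a pole, applied to $y-x$. It takes the ball of radius $\pi/2$ onto a hemisphere, and its differential has singular values in $[2/\pi,1]$. The angle $\vartheta$ between $L_xq$ and $L_xq'$ therefore satisfies $\vartheta\leq|y-y'|\leq\pi\vartheta/2$. This gives the first inequality. It also gives $1-\Cos|y-y'|\leq\frac{\pi^4}{16}(1-\cos\vartheta)$, which implies the second.

\textbf{(ii):} Use $|\theta(y)s-\theta(y')s'|\leq|s-s'|+\sqrt{ss'}\,\mathrm{Lip}\,\theta\,|y-y'|$ and $|y-y'|^2\leq C(\Omega)(1-\Cos|y-y'|)$.
\end{proof}

\subsection{Dual and multi-marginal formulations}
It is convenient to absorb the weights into the inputs. We set
\[
\rho_i:=\lambda_i^2\mu_i,\qquad U_i:=\{y\in\R^d\mid\dist(y,\spt\rho_i)<\pi/2\},\qquad J(\sigma):=\|\sigma\|-2\sum_{i=1}^N\mathcal A(\rho_i,\sigma).
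\]
Since $\mathcal A(\rho_i,\sigma)=\lambda_i\mathcal A(\mu_i,\sigma)$, the objective in \eqref{eq:bary} equals $\sum_i\lambda_i\|\mu_i\|+J(\sigma)$. So the barycenters are the minimizers of $J$. They exist by \cite[Section 4.1]{FMS}. The duality theorem of \cite[Section 4.2]{FMS}, with $\psi_i=\lambda_i-\lambda_i^2u_i$ and $\phi_i=\lambda_i-v_i$, reads
\begin{equation}\label{eq:dual}
-\min J=\inf\Big\{\sum_i\int u_i\diff\rho_i\ \Big|\ u_i,v_i\in C(\Omega;[0,\infty)),\ u_i(x)v_i(y)\geq\Cos^2|x-y|,\ \sum_iv_i\leq1\Big\}.
\end{equation}
The multi-marginal problem is
\begin{equation}\label{eq:MM}
\min\Big\{\int\cMM\diff\gamma\ \Big|\ \gamma\text{ a plan between }\mu_1,\ldots,\mu_N\Big\},\qquad\cMM(\vec p\,):=\min_{q\in\cone_\Omega}\sum_i\lambda_iD(p_i,q)^2 .
\end{equation}
We use the following results of \cite[Sections 5.2 and 5.3]{FMS}. Problems \eqref{eq:bary} and \eqref{eq:MM} have the same value, also if $\cMM$ is replaced by its convex hull in the masses. Hence minimizers of \eqref{eq:MM} are concentrated on the set where $\cMM$ equals this hull. On that set the minimizing $q=\T(\vec p\,)$ is unique, and $\T$ is a Borel map. Every barycenter equals $\Proj\T_\#\gamma$ for some minimizer $\gamma$.

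A plan can be rescaled along rays without changing its cost or the constraints. We therefore call two plans \emph{equivalent} if they give the same integral to every Borel function $f\geq0$ that is $2$-homogeneous, i.e.\ $f(a\vec p\,)=a^2f(\vec p\,)$ for $a\geq0$.

\section{HK barycenter: Monge structure and uniqueness}\label{sec:monge}
\subsection{Dual potentials}
Let $u_i\in L^1(\rho_i)$ and $v_i$ be non-negative Borel functions with $V:=\sum_iv_i\leq1$ and $u_i(x)v_i(y)\geq\Cos^2|x-y|$ for $\rho_i$-a.e.\ $x$ and all $y\in\Omega$. Define the gap
\begin{equation}\label{eq:e}
\begin{split}
e_i(p,q)&:=r^2u_i(x)+s^2v_i(y)-2\langle p,q\rangle\\
&\phantom{:}=\Big(r\sqrt{u_i(x)}-s\sqrt{v_i(y)}\Big)^2+2rs\Big(\sqrt{u_i(x)v_i(y)}-\Cos|x-y|\Big),
\end{split}
\end{equation}
with $e_i(o,q)=s^2v_i(y)$. If $\alpha_i$ is an optimal plan between $\rho_i$ and $\sigma$, then $e_i\geq0$ $\alpha_i$-a.e., and integration gives
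\begin{equation}\label{eq:gap}
J(\sigma)+\sum_i\int u_i\diff\rho_i=\int(1-V)\diff\sigma+\sum_i\int e_i\diff\alpha_i\ \geq0 .
\end{equation}
For continuous $v:\R^d\to[0,1]$ let $v^c(x):=\sup_{y\in\R^d}\Cos^2|x-y|/v(y)$, with $0/0:=0$. This function is lower semicontinuous with values in $[1,\infty]$.

\begin{proposition}\label{prop:pot}
There are $1$-Lipschitz functions $v_i:\R^d\to[0,1]$ such that $v_i+|\cdot|^2$ is convex, $V\leq1$ on $\R^d$, $\{v_i>0\}=U_i$, and $u_i:=v_i^c$ satisfy $\sum_i\int u_i\diff\rho_i=-\min J$.
\end{proposition}
\begin{proof}
Take a minimizing sequence $(u^n_i,v^n_i)$ in \eqref{eq:dual}. The choice $y=x$ shows $u^n_i\geq1$. For $y\in\R^d$ set
\[
\tilde v^n_i(y):=\max_{x\in\spt\rho_i}\Cos^2|x-y|/u^n_i(x),
\]
and $\tilde v_i^n:=0$ if $\rho_i=0$. These functions are $1$-Lipschitz, vanish outside $U_i$, and become convex after adding $|\cdot|^2$. If $\bar y$ is the projection of $y$ onto $\Omega$, then $\tilde v^n_i(y)\leq v^n_i(\bar y)$, so their sum is at most $1$. A subsequence converges uniformly to functions $v_i$ with the same properties. On $\spt\rho_i$ we have $v_i^c\leq\liminf_nu^n_i$. Fatou's lemma gives $\sum_i\int u_i\diff\rho_i\leq-\min J$, and \eqref{eq:gap} gives equality. Finally
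\begin{equation}\label{eq:visible}
v_i(y)\int u_i\diff\rho_i\geq\int\Cos^2|x-y|\diff\rho_i(x),
\end{equation}
and the right-hand side is positive on $U_i$.
\end{proof}

We fix these potentials in Sections \ref{sec:monge} and \ref{sec:stab}. The left-hand side of \eqref{eq:gap} is then $J(\sigma)-\min J$. By \eqref{eq:e},
\begin{equation}\label{eq:contact}
e_i(p,q)=0\quad\Longrightarrow\quad r^2u_i(x)=s^2v_i(y)=\langle p,q\rangle .
\end{equation}
If in addition $r>0$, these numbers are positive, so $s>0$, $y\in U_i$ and $|x-y|<\pi/2$.

The function $u_i$ need not be bounded. For $\delta\in(0,1]$ we use the truncation $u_i^\delta:=(\max\{v_i,\delta\})^c$. It satisfies $1\leq u_i^\delta\leq\min\{u_i,1/\delta\}$, it is $1/\delta$-Lipschitz, and $u_i^\delta+|\cdot|^2/\delta$ is convex.

\begin{lemma}\label{lem:approx}
Let $q=(y,s)$ with $v_i(y)\geq\delta$ and $|x-y|\leq\pi/2$. Put $(a,w):=L_xq$ and $e:=e_i((x,1),q)$. Then for all $z\in\R^d$
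\[
(a-u_i^\delta(x))^2\leq e/\delta,\qquad u_i^\delta(z)\geq u_i^\delta(x)+2w\cdot(z-x)-s|z-x|^2-e .
\]
In particular, if $e=0$ and $u_i^\delta$ is differentiable at $x$, then $L_xq=(u_i^\delta(x),\frac12\nabla u_i^\delta(x))$.
\end{lemma}
\begin{proof}
We have $e\geq u_i^\delta(x)+s^2v_i(y)-2a$ and $u_i^\delta(z)v_i(y)\geq\Cos^2|z-y|$. For $z=x$ the latter gives $s^2v_i(y)\geq a^2/u_i^\delta(x)$, hence $e\geq(a-u_i^\delta(x))^2/u_i^\delta(x)$. For general $z$ it gives
\[
u_i^\delta(z)+s^2v_i(y)\geq2sK(z-y)\geq2a+2w\cdot(z-x)-s|z-x|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Phi}
On $Y:=\{y\in\Omega\mid V(y)=1\}$ each $v_i$ is differentiable, and $\nabla v_i$ is Lipschitz on $Y$. Define $\Phi_i(y):=L_y^{-1}(v_i(y),\frac12\nabla v_i(y))$. If $y\in Y$ and $e_i(p,(y,s))=0$, then $p=s\,\Phi_i(y)$.
\end{lemma}
\begin{proof}
For $y\in Y$ choose $\xi_j$ with $v_j(z)\geq v_j(y)+\xi_j\cdot(z-y)-|z-y|^2$ on $\R^d$. Since $V$ is maximal at $y$, we have $\sum_j\xi_j=0$. Now $v_i\leq1-\sum_{j\neq i}v_j$ yields
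\[
|v_i(z)-v_i(y)-\xi_i\cdot(z-y)|\leq N|z-y|^2 .
\]
So $\xi_i=\nabla v_i(y)$. For $y'\in Y$ apply this to the pairs $(y,y')$, $(y,z)$ and $(y',z)$, where $|z-y'|=|y-y'|$. One finds $|\nabla v_i(y)-\nabla v_i(y')|\leq6N|y-y'|$.

Let $e_i(p,(y,s))=0$. If $r=0$, then $s=0$ or $v_i$ has its minimum $0$ at $y$, and $s\Phi_i(y)=o$ in both cases. If $r>0$, then by \eqref{eq:contact} the function $\Cos^2|\cdot-x|/u_i(x)$ touches $v_i$ from below at $y$, and $K(y-x)/u_i(x)=r/s$. Comparing values and gradients gives $s\,(v_i(y),\frac12\nabla v_i(y))=L_yp$.
\end{proof}

\subsection{Structure of minimizers}
\begin{theorem}[Monge structure and uniqueness]\label{thm:monge}
Let $\mu_1,\ldots,\mu_N\in\meas$.
\begin{enumerate}[(i)]
\item Every barycenter $\nu$ is concentrated on $Y$ and satisfies $\rho_i=\Proj\Phi_{i\#}\nu$ for all $i$.
\item The map $\gamma\mapsto\nu=\Proj\T_\#\gamma$ is a bijection from the equivalence classes of minimizers of \eqref{eq:MM} onto the barycenters. The plan $\gamma$ is equivalent to $(\Phi_1/\lambda_1,\ldots,\Phi_N/\lambda_N)_\#\nu$.
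\item If $\mu_i$ is regular, all barycenters coincide on $U_i$. Moreover, there is a Borel map $S_i:\Omega\to\cone^N$ such that $\vec p=r_i\,S_i(x_i)$ $\gamma$-a.e.\ on $\{r_i>0\}$, for every minimizer $\gamma$. If also $\Omega\subset U_i$, every minimizer is equivalent to the Monge plan $S_{i\#}\mu_i$.
\item Suppose that each point of $\Omega$ that lies in two of the sets $U_j$ lies in $U_i$ for some regular $\mu_i$. Then the barycenter is unique, and so is the minimizer of \eqref{eq:MM} up to equivalence. This holds in particular if $N-1$ inputs are regular.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(i):} Let $\alpha_i$ be any optimal plan between $\rho_i$ and $\nu$. By \eqref{eq:gap}, $\nu$ is concentrated on $Y$ and $e_i=0$ $\alpha_i$-a.e. Hence $p=s\Phi_i(y)$ a.e.\ on $\{s>0\}$ by Lemma \ref{lem:Phi}, and $p=o$ a.e.\ on $\{s=0\}$. The claim follows.

\textbf{(ii):} Let $\gamma$ be a minimizer and $\nu=\Proj\T_\#\gamma$. The images of $\gamma$ under $\vec p\mapsto(p_i,\T(\vec p\,))$ are plans between $\mu_i$ and $\nu$, and their weighted costs add up to the minimum in \eqref{eq:bary}. So $\nu$ is a barycenter and these plans are optimal. Replacing $p_i$ by $\lambda_ip_i$ gives optimal plans between $\rho_i$ and $\nu$. Thus, $\gamma$-a.e.\ outside the point $(o,\ldots,o)$, the point $(y,s)=\T(\vec p\,)$ satisfies
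\begin{equation}\label{eq:graph}
s>0,\qquad y\in Y,\qquad e_j(\lambda_jp_j,(y,s))=0,\qquad\lambda_jp_j=s\,\Phi_j(y)\quad\text{for all }j.
\end{equation}
This proves the stated equivalence, and hence injectivity. The map is well defined on classes because $\T$ is $1$-homogeneous. Surjectivity was recalled after \eqref{eq:MM}.

\textbf{(iii):} For $\rho_i$-a.e.\ $x$ all the functions $u_i^{1/n}$, $n\geq1$, are differentiable at $x$. For such $x$ set
\[
\Psi_i(x):=\lim_{n\to\infty}L_x^{-1}\big(u_i^{1/n}(x),\tfrac12\nabla u_i^{1/n}(x)\big)
\]
if the limit exists, and set $\Psi_i(x):=o$ in all other cases. By \eqref{eq:contact} and Lemma \ref{lem:approx}, for such $x$ the conditions $r>0$ and $e_i((x,r),q)=0$ imply $q=r\Psi_i(x)$. In an optimal plan between $\rho_i$ and a barycenter $\nu$, we have $r>0$ exactly where $s^2v_i(y)>0$. Therefore
\begin{equation}\label{eq:Psi}
\nu|_{U_i}=\Proj\Psi_{i\#}\rho_i,\qquad\text{and}\quad\Psi_i(x)\in\cone_\Omega,\ \ e_i((x,1),\Psi_i(x))=0\quad\text{for $\rho_i$-a.e.\ }x .
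\end{equation}
In particular $\nu|_{U_i}$ does not depend on $\nu$. If $\Psi_i(x)=(y,s)$ with $s>0$ and $y\in Y$, let $S_i(x):=(\lambda_is\,\Phi_j(y)/\lambda_j)_{j=1}^N$. Otherwise let $S_i(x):=(o,\ldots,o)$. Then \eqref{eq:graph} gives $\T(\vec p\,)=\lambda_ir_i\Psi_i(x_i)$ and $\vec p=r_iS_i(x_i)$ a.e.\ on $\{r_i>0\}$. If $\Omega\subset U_i$, then $v_i>0$ on $Y$, so $r_i>0$ wherever \eqref{eq:graph} holds. This gives the last claim.

\textbf{(iv):} Let $Y_j$ be the set of points of $Y$ that lie in $U_j$ and in no other $U_l$. On $Y_j$ we have $v_j=1$, hence $\Phi_j(y)=(y,1)$ and $\Phi_l(y)=o$ for $l\neq j$. Since $Y\subset\bigcup_jU_j$, two barycenters $\nu,\nu'$ agree outside $\bigcup_jY_j$ by (iii). Subtracting the identities in (i) gives $(\nu-\nu')|_{Y_j}=0$ for each $j$. Uniqueness of the plan follows from (ii).
\end{proof}

\begin{example}[One absolutely continuous input is not enough]\label{ex:nonunique}
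Let $N=3$, $\rho_2=\delta_{x_2}$ and $\rho_3=\delta_{x_3}$ with $|x_2-x_3|=\pi/2$. Let $\rho_1$ be any measure supported at distance at least $\pi$ from both points. The functions $u_i=1$, $v_i=\Cos^2\dist(\cdot,\spt\rho_i)$ are admissible in \eqref{eq:dual}, so $J\geq-\|\rho_1\|-2$. Both $\rho_1+\delta_{x_2}+\delta_{x_3}$ and $\rho_1+2\delta_{(x_2+x_3)/2}$ attain this value. The uniqueness argument of \cite{FMS} uses strict convexity of the Kullback--Leibler divergence in its second argument, which fails in directions singular to the first.
\end{example}

\subsection{Convexity of the multi-marginal cost}
Another question in \cite{FMS} concerns the set where $\cMM$ agrees with its convex hull. We determine the positions for which this happens for all masses.

\begin{proposition}\label{prop:convex}
For fixed $x_1,\ldots,x_N\in\Omega$, the cost $\cMM$ is convex in $\vec m=(r_1^2,\ldots,r_N^2)$ if and only if $|x_i-x_j|\leq\pi/2$ for all $i,j$.
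\end{proposition}
\begin{proof}
Minimizing over $s$ gives $\cMM=\sum_i\lambda_im_i-H(\vec m)$ with $H(\vec m):=\max_y(\sum_i\lambda_i\sqrt{m_i}\Cos|x_i-y|)^2$. By projection, the maximum may be taken over $\R^d$ or over the convex hull of the $x_i$.

Let $|x_1-x_2|>\pi/2$. Then $\Cos^2|x_1-y|+\Cos^2|x_2-y|\leq1$, with equality only at $x_1$ and $x_2$. By the Cauchy--Schwarz inequality $H(1,1,0,\ldots,0)<\lambda_1^2+\lambda_2^2$. So the $1$-homogeneous function $H$ is not superadditive, and hence not concave.

Now let all distances be at most $\pi/2$; the same then holds in the convex hull. Fix positive masses and a maximizer $y$ in the hull. It also maximizes $\sum_i\lambda_i\sqrt{m_i}K(\cdot-x_i)$ on $\R^d$. So the vectors $P_i:=L_y(x_i,\lambda_i\sqrt{m_i})$ have the sum $Q=(\sqrt{H(\vec m)},0)$. By Lemma \ref{lem:cone}(i), $P_i\cdot P_j\geq0$ and $\lambda_i\sqrt{m_i}\Cos|x_i-z|\leq P_i\cdot L_y(z,1)$ for $z$ in the hull. For $t_i\geq0$ it follows that
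\[
H(t_1^2m_1,\ldots,t_N^2m_N)\leq\Big|\sum_it_iP_i\Big|^2\leq\sum_{i,j}\frac{t_i^2+t_j^2}{2}P_i\cdot P_j=\sum_it_i^2\,P_i\cdot Q,
\]
with equality when all $t_i=1$. Thus a linear function touches $H$ from above at every positive $\vec m$. Being continuous, $H$ is concave.
\end{proof}

\section{HK barycenter: quantitative stability}\label{sec:stab}
\subsection{Statement}
\begin{theorem}[Stability]\label{thm:stab}
Let $\beta\in(0,1]$, $M,\kappa>0$ and $\emptyset\neq I\subset\{1,\ldots,N\}$. Assume that $\|\rho_i\|\leq M$ for all $i$, that $\rho_i$ is $(\beta,M)$-regular for $i\in I$, and that
\begin{equation}\label{eq:cover}
\max_{i\in I}\int\Cos^2|x-y|\diff\rho_i(x)\geq\kappa\qquad\text{for all }y\in\Omega\cap\bigcup_{j\notin I}U_j .
\end{equation}
Then the barycenter $\nu$ is unique, and the following hold with $C=C(\Omega,N,\beta,M,\kappa)$.
\begin{enumerate}[(i)]
\item For every $\sigma\in\meas$, with $g:=J(\sigma)-J(\nu)$, one has $\HK(\nu,\sigma)^2\leq C\,(g^{\beta/(1+\beta)}+g)$.
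\item Let $\nu'$ be a barycenter of any $\mu_1',\ldots,\mu_N'\in\meas$ with weights $\lambda_i'$, and let $\rho_i':=(\lambda_i')^2\mu_i'$. If $\varepsilon:=\sum_i\HK(\rho_i,\rho_i')\leq1$, then
\[
\HK(\nu,\nu')\leq C\,\varepsilon^{\beta/(2+2\beta)} .
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:cover} is void for $I=\{1,\ldots,N\}$, and it holds for some $\kappa$ if $\Omega\subset U_i$ for one $i\in I$. By Example \ref{ex:nonunique} it cannot be omitted. For unchanged weights $\varepsilon=\sum_i\lambda_i\HK(\mu_i,\mu_i')$, so $\beta=1$ gives \eqref{eq:intro}. Under (R2) the exponent is $(p-1)/(4p-2)$.

\subsection{A localized estimate for one input}
An input controls the barycenter well where its potential $v_i$ is not small. The difficulty is that a competitor may exchange mass between this region and the region where $v_i$ is close to zero. We show that such an exchange is cheap only in a thin layer.

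\begin{proposition}\label{prop:local}
Let $\rho_i$ be $(\beta,M)$-regular and $\delta\in(0,1]$. Let $\theta:\Omega\to[0,1]$ be Lipschitz and vanish on $\{v_i<\delta\}$. For every $t\in(0,1/4]$ there is a Borel function $R_t\geq0$ with $\int R_t\diff\rho_i\leq Ct^\beta$ such that
\begin{equation}\label{eq:local}
D(\theta\Psi_i(x),\theta q')^2\leq R_t(x)+\frac Ct\,e_i((x,1),q')
\end{equation}
for $\rho_i$-a.e.\ $x$ and all $q'\in\cone_\Omega$. Here $C=C(\Omega,\beta,M,\delta,\mathrm{Lip}\,\theta)$.
\end{proposition}
\begin{proof}
We drop the index $i$ and set $\delta_0:=\delta/16$. Fix $x$ as in \eqref{eq:Psi} at which $u^{\delta_0}$ is differentiable. Write $q=(y,s)=\Psi(x)$, $q'=(y',s')$ and $e=e((x,1),q')$.

\textbf{Step 1: Reduction to a small gap.} If $v(y')\geq\delta_0$, then $e\geq\delta_0s'^2-2s'$, so $s'^2\leq C(1+e)$. Likewise $s\leq C$ if $v(y)\geq\delta_0$. Hence always
\begin{equation}\label{eq:crude}
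D(\theta q,\theta q')^2\leq\theta(y)^2s^2+\theta(y')^2s'^2\leq C(1+e).
\end{equation}
We may thus assume $e\leq1/4$. Then $s'>0$ and $|x-y'|<\pi/2$, because otherwise $e\geq u(x)\geq1$. If $v(y)$ and $v(y')$ are both below $\delta$, the left-hand side of \eqref{eq:local} vanishes. Two cases remain.

\textbf{Step 2: Both $v(y)$ and $v(y')$ are at least $\delta_0$.} Let $(a,w)=L_xq$ and $(a',w')=L_xq'$. Let $\omega_t$ be the function of Lemma \ref{lem:convex} for $f=u^{\delta_0}+|\cdot|^2/\delta_0$. By Lemma \ref{lem:approx}, $a=u^{\delta_0}(x)$ and $2w=\nabla u^{\delta_0}(x)$. Apply the same lemma to $q'$, with $z-x$ of length $t$ in the direction of $w'-w$. This gives
\[
(a'-a)^2\leq e/\delta_0,\qquad2t\,|w'-w|\leq\omega_t(x)+s't^2+e .
\]
Since $|w'-w|\leq s+s'\leq C$, Lemma \ref{lem:cone} yields $D(\theta q,\theta q')^2\leq C(\omega_t(x)/t+t+e/t)$.

\textbf{Step 3: One value is at least $\delta$ and the other is below $\delta_0$.} Name the two points $y_+$ and $y_-$, so that $v(y_+)\geq\delta$ and $v(y_-)<\delta_0$. Define
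\[
Z(z):=\max\Big\{K(z-\bar y)-\sqrt{u^\delta(z)\,v(\bar y)}\ \Big|\ \bar y\in\Omega,\ v(\bar y)\leq\delta_0\Big\}.
\]
(If there is no such $\bar y$, this case does not occur and we set $Z:=1$.) We claim that $|Z(x)|\leq e$.

The first term in the second line of \eqref{eq:e} gives $s'\sqrt{v(y')}\geq\sqrt{u(x)}-1/2\geq1/2$. The second term then gives
\begin{equation}\label{eq:ratio}
\sqrt{u(x)}-e\leq\frac{K(x-y')}{\sqrt{v(y')}}\leq\sqrt{u(x)} .
\end{equation}
By \eqref{eq:contact} this also holds for $y$, hence for both $y_\pm$. Using $y_+$ we find $\sqrt{u(x)}-e\leq\sqrt{u^\delta(x)}\leq\sqrt{u(x)}$. Together with $K(x-\bar y)\leq\sqrt{u(x)v(\bar y)}$ this shows $Z(x)\leq e$. The choice $\bar y=y_-$ and \eqref{eq:ratio} show $Z(x)\geq-e$. This proves the claim. So $|Z(x)|\leq t$ or $e>t$, and \eqref{eq:crude} gives
\[
D(\theta q,\theta q')^2\leq C\,(\mathbf 1_E(x)+e/t),\qquad E:=\{z\in\Omega\mid|Z(z)|\leq t\}.
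\]

\textbf{Step 4: The layer $E$ is thin.} The function $\sqrt{u^\delta}$ is bounded by $\delta^{-1/2}$ and is $\delta^{-1/2}$-Lipschitz, being a supremum of such functions. So the subtracted term in $Z$ takes values in $[0,1/4]$ and is $1/4$-Lipschitz in $z$. In particular $Z$ is $2$-Lipschitz.

Let $z\in E$ and let $\bar y$ attain the maximum. Then $K(z-\bar y)\in[-1/4,1/2]$, so $|z-\bar y|\in[\pi/3,2\pi/3]$. Let $\xi$ be the unit vector from $z$ towards $\bar y$. Along $z+l\xi$, $0\leq l\leq1/2$, the distance to $\bar y$ stays in $[\pi/6,2\pi/3]$, where the sine is at least $1/2$. Hence $Z(z+l\xi)\geq Z(z)+l/4$.

Fix a finite $1/16$-net $\{\xi_k\}$ of the unit sphere. Then $E$ is the union of the sets
\[
E_k:=\{z\in E\mid Z(z+l\xi_k)\geq Z(z)+l/8\ \text{ for }0\leq l\leq1/2\}.
\]
Suppose that $z$ and $z+l\xi_k+\zeta$ lie in $E_k$, with $0\leq l\leq1/2$ and $|\zeta|\leq t$. Then $t\geq-t+l/8-2t$, so $l\leq32t$. A cylinder with axis $\xi_k$, length $1/2$ and cross-section of diameter at most $t$ therefore meets $E_k$ in a set of diameter at most $33t$. Since $\Omega$ is covered by $Ct^{1-d}$ such cylinders, $E$ is covered by $Ct^{1-d}$ balls of radius $34t$.

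\textbf{Step 5: Conclusion.} We have proved \eqref{eq:local} with $R_t:=C(\omega_t/t+t+\mathbf 1_E)$. Under (R1), Lemma \ref{lem:convex} and Step 4 give $\int R_t\diff\rho\leq Ct^\beta$. For Lebesgue measure they give $\int_\Omega R_t\diff x\leq Ct$. Since $R_t\leq C$, H\"older's inequality settles the case (R2).
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}
\begin{proof}
Uniqueness follows from Theorem \ref{thm:monge}(iv).

\textbf{Step 1: Mass bounds.} By \eqref{eq:contact}, $\int u_i\diff\rho_i=\int v_i\diff\nu=\mathcal A(\rho_i,\nu)\leq\sqrt{\|\rho_i\|\|\nu\|}$. Summing over $i$ and using $V=1$ $\nu$-a.e.\ gives
\begin{equation}\label{eq:mass}
\sqrt{\|\nu\|}\leq\sum_i\sqrt{\|\rho_i\|}.
\end{equation}
This holds for arbitrary inputs. Here it implies $\int u_i\diff\rho_i\leq NM$.

\textbf{Step 2: Partition of unity.} Let $\delta:=\min\{1/(4N),\kappa/(2NM)\}$. If $y\in\Omega$ and $V(y)\geq1/2$, then $\max_{i\in I}v_i(y)\geq2\delta$. Indeed, for $y\in\bigcup_{j\notin I}U_j$ this follows from \eqref{eq:visible} and \eqref{eq:cover}, and otherwise $\sum_{i\in I}v_i(y)=V(y)$. For $i\in I$ set
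\[
\chi_i:=\min\{1,(v_i-\delta)_+/\delta\},\qquad\theta_i:=\chi_i\Big/\max\Big\{1,\Big(\sum_{j\in I}\chi_j^2\Big)^{1/2}\Big\}.
\]
Then $\theta_i$ is $C$-Lipschitz and vanishes on $\{v_i<\delta\}$. Moreover $\sum_{i\in I}\theta_i^2\leq1$, with equality on $\Omega\cap\{V\geq1/2\}$. By \eqref{eq:gap},
\[
\nu=\sum_{i\in I}\theta_i^2\nu,\qquad\sigma=\sum_{i\in I}\theta_i^2\sigma+\sigma_0,\qquad\|\sigma_0\|\leq2\int(1-V)\diff\sigma\leq2g .
\]

\textbf{Step 3: Proof of (i).} Let $\alpha_i$ be an optimal plan between $\rho_i$ and $\sigma$. By \eqref{eq:Psi}, its image under $((x,r),q')\mapsto(r\,\theta_i\Psi_i(x),\theta_iq')$ is a plan between $\theta_i^2\nu$ and $\theta_i^2\sigma$. For $r>0$, Proposition \ref{prop:local} and homogeneity bound the cost of the image point by $r^2R_t(x)+Ce_i/t$. For $r=0$ the cost is $\theta_i(y')^2s'^2\leq e_i/\delta$. Subadditivity and \eqref{eq:gap} give
\[
\HK(\nu,\sigma)^2\leq\sum_{i\in I}\HK(\theta_i^2\nu,\theta_i^2\sigma)^2+\|\sigma_0\|\leq C(t^\beta+g/t).
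\]
Choose $t=\min\{1/4,g^{1/(1+\beta)}\}$, or let $t\to0$ if $g=0$.

\textbf{Step 4: Proof of (ii).} We have $|\sqrt{\|\rho_i\|}-\sqrt{\|\rho_i'\|}|\leq\HK(\rho_i,\rho_i')\leq1$. By \eqref{eq:mass} the masses of $\nu$ and $\nu'$ are bounded. Let $J'$ be the functional of the primed data. By \eqref{eq:HK} and the triangle inequality, $|J-J'|\leq C\varepsilon$ at $\nu$ and at $\nu'$. Since $J'(\nu')\leq J'(\nu)$, we obtain $J(\nu')-J(\nu)\leq C\varepsilon$. Apply (i).
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}
\subsection{Statement and an optimality criterion}
\begin{theorem}[Optimality]\label{thm:sharp}
Let $d\geq1$, $\diam\Omega>\pi/2$, $N\geq3$ and $\beta\in(0,1]$, and fix any weights. For every $\vartheta>\beta/(2+2\beta)$ there are $M$ and, for all small $h>0$, inputs $(\rho_i)$ and $(\rho_i')$ with the following properties. All of them have mass at most $M$ and satisfy both (R1) and (R2). They agree for $i\neq3$, and $\rho_3'\geq\rho_3$. As $h\to0$ one has $\|\rho_3'-\rho_3\|\to0$, and the barycenters satisfy
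\[
\frac{\HK(\nu,\nu')}{\HK(\rho_3,\rho_3')^{\vartheta}}\geq\frac{\HK(\nu,\nu')}{\|\rho_3'-\rho_3\|^{\vartheta/2}}\longrightarrow\infty .
\]
\end{theorem}

Since part (i) of Theorem \ref{thm:stab} implies part (ii), its exponent $\beta/(1+\beta)$ is optimal too.

The idea is as follows. Two pieces of $\rho_1$ and $\rho_2$, of mass about $h^\beta$, lie slightly more than $\pi/2$ apart. An atom of $\rho_3$ of mass about $h^{2+\beta}$ between them would be enough to merge them in the barycenter. But much of this atom is paired with another piece of $\rho_2$, at distance almost $\pi/2$. A far smaller atom can take over that piece, because it is closer to it. This second atom is held in the same way by a further piece of $\rho_2$, and so on. Adding one last, very small atom releases the whole chain.

We work on an interval $\Sigma=[-\ell,\pi/2+\ell]$ with $0<\ell\leq1/2$, and identify $(x,r)$ with $r\,n_x\in\R^2$, where $n_x:=(\cos x,\sin x)$. The cone over $\Sigma$ becomes a convex sector, and $\langle p,q\rangle=(p\cdot q)_+$.

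\begin{lemma}\label{lem:cert}
Let $\Sigma\subset\Omega\subset\R$, and let $\gamma$ be a plan between measures $\rho_1,\rho_2,\rho_3$ supported in compact sets $X_1,X_2,X_3\subset\Sigma$. Suppose that continuous functions $u_i:X_i\to(0,\infty)$ satisfy
\begin{equation}\label{eq:cert}
|p_1+p_2+p_3|^2\leq\sum_{i=1}^3r_i^2u_i(x_i)\qquad\text{for all }p_i=r_in_{x_i},\ x_i\in X_i,\ r_i\geq0,
\end{equation}
with equality $\gamma$-a.e. Then $\nu:=\Proj(p_1+p_2+p_3)_\#\gamma$ minimizes $J$.
\end{lemma}
\begin{proof}
For $y\in\R$ take $r_i=\Cos(x_i-y)/u_i(x_i)$. The number $W:=\sum_i\Cos^2(x_i-y)/u_i(x_i)$ equals $n_y\cdot\sum_ip_i$, so \eqref{eq:cert} gives $W\leq\sqrt W$. Hence the functions $v_i(y):=\max_{x\in X_i}\Cos^2(x-y)/u_i(x)$ have sum at most $1$. By \eqref{eq:gap}, $J\geq-\sum_i\int u_i\diff\rho_i$. On the other hand, with $q=\sum_ip_i$,
\[
J(\nu)\leq\int\Big(|q|^2-2\sum_ip_i\cdot q\Big)\diff\gamma=-\int|q|^2\diff\gamma=-\sum_i\int u_i\diff\rho_i .\qedhere
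\]
\end{proof}

We record a sufficient condition for \eqref{eq:cert} at given points $x_1,x_2$ and $x_3=z$. Put $C_i:=\Cos(x_i-z)$, and suppose that for some $b>0$
\begin{equation}\label{eq:suff}
u_3(z)=1+1/b,\qquad u_i(x_i)\geq1+bC_i^2\quad(i=1,2),\qquad\cos(x_2-x_1)\leq-b .
\end{equation}
Then the right-hand side of \eqref{eq:cert} exceeds the left-hand side by at least
\[
\frac1b\big(r_3-b(r_1C_1+r_2C_2)\big)^2-2r_1r_2\big(\cos(x_2-x_1)+bC_1C_2\big)\geq0 .
\]
For $i\in\{1,2\}$ and $C_i>0$, to \emph{pair} $x_i$ with $z$ means to use the triple with $p_i=n_{x_i}$, $p_3=bC_in_z$ and remaining entry $0$. It gives equality in \eqref{eq:cert} if $u_i(x_i)=1+bC_i^2$. Each unit of mass at $x_i$ then uses the mass $b^2C_i^2$ at $z$.

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
We take $\rho_i=\rho_i'=0$ for $i>3$. First let $d=1$. After a translation, $\Sigma\subset\Omega$ for some $\ell\in(0,1/2]$. Fix an integer $n\geq1$ and set
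\[
\tau:=\frac{\ell}{n+1},\qquad a:=\sin\tau\cos\tau,\qquad z_k:=k\tau\quad(1\leq k\leq n+1).
\]
Constants, including those in $\asymp$, depend on $\Omega,\ell,n,\beta$ but not on $h$, and $h$ is sufficiently small.

\textbf{Step 1: The two pieces that merge.} Let $A_3:=h\,n_\tau n_\tau^{\top}$ and
\[
A_1:=\begin{pmatrix}1-h\cos^2\tau-\frac{ah}8&-\frac{ah}2\\[2pt]-\frac{ah}2&\frac{ah}8\end{pmatrix},\qquad
A_2:=\begin{pmatrix}\frac{ah}8&-\frac{ah}2\\[2pt]-\frac{ah}2&1-h\sin^2\tau-\frac{ah}8\end{pmatrix}.
\]
Then $A_1+A_2+A_3$ is the identity. The matrices $A_1,A_2$ are positive definite, with determinant $ah/8+O(h^2)$. Let $q_t:=(1,t)$, and let $\gamma_0$ be the image of the measure $h^\beta\diff t$ on $[1/2,2]$ under $t\mapsto(A_1q_t,A_2q_t,A_3q_t)$.

The polar angles of $A_1q_t$ and $A_2q_t$ are
\[
-ah\Big(\frac12-\frac t8\Big)+O(h^2)\qquad\text{and}\qquad\frac\pi2+ah\Big(\frac12-\frac1{8t}\Big)+O(h^2).
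\]
Their $t$-derivatives are $\det A_i/|A_iq_t|^2\asymp h$. So $\gamma_0$ is a plan between measures $\rho_1$, $\rho_2^0$ and $m_0\delta_{z_1}$, where $m_0\asymp h^{2+\beta}$, and where $\rho_1,\rho_2^0$ have densities at most $Ch^{\beta-1}$ on closed intervals
\[
B_1\subset[-ah,-ah/5],\qquad B_2\subset\pi/2+[ah/5,ah].
\]

\textbf{Step 2: The chain.} Set $c_0:=h$ and $c_k:=c_{k-1}^{\beta/(2+\beta)}$, so that $c_k^{2+\beta}=c_{k-1}^\beta$. For $1\leq k\leq n$ let $\upsilon_k$ be the uniform probability measure on
\[
I_k:=z_k+\pi/2-[c_k,2c_k].
\]
Put $\rho_2:=\rho_2^0+\sum_{k=1}^nw_k\upsilon_k$, with masses $w_k$ to be chosen in Step 3. For a small constant $\eta\in(0,a/5]$ define
\[
b_1:=\eta h,\quad b_{k+1}:=\frac{c_k^2}{4}\,b_k,\qquad\qquad b_1':=\frac h{1-h},\quad b'_{k+1}:=\frac{4c_k^2}{\sin^2\tau}\,b_k' .
\]
Then $b_{k+1}=o(b_k)$, and by induction
\begin{equation}\label{eq:b}
b_k\asymp b_k'\asymp h^{1+\beta}c_{k-1}^{-\beta}\qquad(1\leq k\leq n+1).
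\end{equation}
For $x\in I_k$ we have $\Cos(x-z_j)=0$ if $j<k$, $\Cos(x-z_k)\in[c_k/2,2c_k]$, and $\Cos(x-z_{k+1})\geq\sin\tau$. For $x\in B_1\cup B_2$ we have $\Cos(x-z_1)\geq\sin(\tau/2)$. Consequently:
\begin{itemize}
\item $\max_jb_j\Cos^2(x-z_j)$ is attained at $j=1$ on $B_1\cup B_2$, and at $j=k$ on $I_k$;
\item $\max_jb_j'\Cos^2(x-z_j)$ is attained at $j=k+1$ on $I_k$.
\end{itemize}

\textbf{Step 3: Two plans.} The plan $\gamma$ pairs all of $\rho_1$ and $\rho_2^0$ with $z_1$, and $w_k\upsilon_k$ with $z_k$, using the parameter $b_j$ at $z_j$. The plan $\gamma'$ is the sum of $\gamma_0$ and the pairings of $w_k\upsilon_k$ with $z_{k+1}$, using the parameter $b_j'$ at $z_j$. Both have $\rho_1$ and $\rho_2$ as their first two measures. Call their third measures $\rho_3$ and $\rho_3'$.

In $\gamma$, the pieces $\rho_1$ and $\rho_2^0$ use a mass $\tilde m_0\leq C\eta^2h^{2+\beta}$ at $z_1$, with $C$ independent of $\eta$. Fix $\eta$ so that $\tilde m_0\leq m_0/2$. Define $w_1,\ldots,w_n>0$ successively by
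\begin{align*}
w_1b_1^2\int\cos^2(x-z_1)\diff\upsilon_1&=m_0-\tilde m_0,\\
w_kb_k^2\int\cos^2(x-z_k)\diff\upsilon_k&=w_{k-1}(b_k')^2\int\cos^2(x-z_k)\diff\upsilon_{k-1}\qquad(2\leq k\leq n).
\end{align*}
These equations say that $\rho_3$ and $\rho_3'$ agree at $z_1,\ldots,z_n$. They give $w_1c_1^2\asymp c_0^\beta$ and $w_kc_k^2\asymp w_{k-1}$, so $w_k\asymp c_k^\beta$. By \eqref{eq:b}, $\rho_3'(\{z_k\})\asymp h^{2+2\beta}c_{k-1}^{-\beta}$ for all $k$. Hence
\begin{equation}\label{eq:last}
\|\rho_3'\|\leq Ch^{2+\beta},\qquad\rho_3'=\rho_3+m_*\delta_{z_{n+1}},\qquad m_*\asymp h^{2+2\beta-\beta(\beta/(2+\beta))^n}.
\end{equation}
The measures $\rho_1,\rho_2$ consist of at most $n+1$ pieces. Each has density at most $Cc^{\beta-1}$ on an interval of length at most $c$, for some $c\leq1$. So they satisfy (R1) and (R2) uniformly in $h$.

\textbf{Step 4: Both plans give barycenters.} We apply Lemma \ref{lem:cert} with $X_1=B_1$, $X_2=B_2\cup\bigcup_kI_k$ and $X_3=\{z_1,\ldots,z_{n+1}\}$.

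For $\gamma$ take $u_3(z_j):=1+1/b_j$ and $u_i(x):=1+\max_jb_j\Cos^2(x-z_j)$ for $i=1,2$. Since $\cos(x_2-x_1)\leq-ah/5\leq-b_j$, condition \eqref{eq:suff} holds at all points. By Step 2, equality holds $\gamma$-a.e.

For $\gamma'$ take
\[
u_3'(z_j):=1+\frac1{b_j'},\qquad u_i'(x):=n_x\cdot A_i^{-1}n_x\ \text{ on }B_i,\qquad u_2'(x):=1+\max_jb_j'\Cos^2(x-z_j)\ \text{ on }\bigcup_kI_k .
\]
Note that $u_3'(z_1)=1/h$. First let $x_2\in B_2$ and $q=p_1+p_2+p_3$. We claim that
\begin{equation}\label{eq:young}
2p_i\cdot q\leq r_i^2u_i'(x_i)+q\cdot A_iq\qquad(i=1,2,3).
\end{equation}
For $i=1,2$, and for $i=3$ with $x_3=z_1$, this is Young's inequality. For $x_3=z_j$ with $j\geq2$, observe that the polar angle of $q$ lies in $[-ah,\pi/2+ah]$. So $q\cdot A_3q\geq h\sin^2(\tau/2)|q|^2\geq b_j'|q|^2$, and \eqref{eq:young} follows again. Summing \eqref{eq:young} over $i$ gives \eqref{eq:cert}. Equality holds if $p_i=A_iq$ for all $i$, that is, $\gamma_0$-a.e.

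In the inequality just proved take $r_1=1$, $r_2=0$ and $p_3=b_j'\cos(x_1-z_j)\,n_{z_j}$. This shows $u_1'(x_1)\geq1+b_j'\Cos^2(x_1-z_j)$ for all $j$. If now $x_2\in I_k$, then $\cos(x_2-x_1)\leq-\sin(\tau/2)\leq-b_j'$, so \eqref{eq:suff} holds. By Step 2 the pairings in $\gamma'$ give equality.

\textbf{Step 5: The barycenters are far apart.} Let $\nu,\nu'$ be the barycenters obtained from $\gamma,\gamma'$. The measure $\nu$ is supported within distance $Ch$ of $X_1\cup X_2$. Through $\gamma_0$, the measure $\nu'$ gives mass at least $h^\beta$ to $[\arctan\frac12,\arctan2]$, which has distance at least $1/3$ from $\spt\nu$. Now $D(p,q)^2\geq s^2(1-\Cos^2|x-y|)$ for $r>0$, and $D(o,q)^2=s^2$. Therefore
\begin{equation}\label{eq:far}
\HK(\nu,\nu')\geq\sin(1/3)\,h^{\beta/2}.
\end{equation}

\textbf{Step 6: Higher dimensions.} If $d\geq2$, then after a rigid motion $\Omega$ contains $\Sigma\times Q$ for some $\ell$ and some cube $Q\subset\R^{d-1}$. Take the product of each measure with the uniform probability measure on $Q$, and extend the plans by leaving the coordinate in $Q$ unchanged. The potentials in the proof of Lemma \ref{lem:cert}, viewed as functions of the first coordinate, remain admissible, since projection onto that coordinate does not increase distances. So the products of $\nu$ and $\nu'$ are barycenters. Conditions (R1), (R2), the mass estimates in \eqref{eq:last} and the bound \eqref{eq:far} are preserved.

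\textbf{Step 7: Conclusion.} In $\rho_3$ and $\rho_3'$ replace each $\delta_{z_k}$ by the uniform probability measure on $[z_k,z_k+h]$. By \eqref{eq:last} the new measures have bounded densities, so all inputs now satisfy (R1) and (R2) with a fixed $M$. The replacement moves each of the two measures by at most $Ch^{2+\beta/2}=o(h^{1+\beta})$ in $\HK$. By Theorem \ref{thm:stab}(ii), applied at the new inputs, the barycenters move by $o(h^{\beta/2})$. So \eqref{eq:far} persists with half the constant, while $\|\rho_3'-\rho_3\|=m_*$. Finally choose $n$ so large that
\[
\vartheta\,\Big(2+2\beta-\beta\Big(\frac{\beta}{2+\beta}\Big)^{n}\Big)>\beta .
\]
Then $h^{\beta/2}/m_*^{\vartheta/2}\to\infty$. The inequality $\HK(\rho_3,\rho_3')^2\leq m_*$ follows from subadditivity.
\end{proof}

\section{Conclusion}
An input that does not charge hypersurfaces determines the $\HK$ barycenter within distance $\pi/2$ of its support, and the corresponding part of the multi-marginal plan has Monge form. For bounded densities the barycenter is $1/4$-H\"older continuous. For $N\geq3$ this exponent is optimal in every dimension as soon as the diameter of the domain exceeds $\pi/2$.

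We have not determined the best exponent for $N=2$ or for $\diam\Omega\leq\pi/2$, where the cascade is not available. Our examples approach the critical exponent without reaching it, so a logarithmic improvement of \eqref{eq:intro} is not excluded. It would also be of interest to know whether Theorem \ref{thm:stab} holds without \eqref{eq:cover} when only one input is singular, as uniqueness does.

\end{document}
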